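# Cornfield conditions for temporality

Claude

*Autonomous unpublished manuscript*

## Abstract

Cornfield conditions and E-values measure evidence against unmeasured confounding by the strength of an association, so a weak association can always be attributed to a weak confounder. They give no credit for temporality, the observation that risk rises after exposure begins and not before. We determine what this observation is worth when exposure begins at one of $n$ times and the confounder may vary arbitrarily over time. First, the sharp bounding factor is asymptotically $1+\kappa/\log n$, for a function $\kappa$ of the two usual confounding relative risks that we identify. Hence no confounder of bounded strength can explain a fixed step in risk once $n$ is large. Second, the E-value of a relative risk $R>1$ becomes asymptotically $2(R-1)\log_2 n$. Third, with sensitivity parameters on the difference scale, temporality adds nothing unless the number $K$ of confounder categories is below $n$, and the classical bound is then multiplied asymptotically by $\log K/\log n$. We also give a closed-form condition for every $n$ and illustrate it numerically.

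## 1. Temporality, Confounding and the Cornfield Question

Cornfield et al. (1959) asked how strong an unmeasured common cause must be to account for an observed association. Their answer, its generalizations by Lee (2011) and Ding & VanderWeele (2014, 2016), and the E-value of VanderWeele & Ding (2017) all depend on the size of one association. Yet strength is only one of Hill's (1965) considerations. Suppose that people start an exposure in different weeks, and that in every week the risk among those who have started is 20% higher than among those who have not. To mimic this pattern, a confounder must raise the risk of each group at just the right time. The E-value is nevertheless 1.69, the same as for a single two-by-two table.

It is well known that patterns of association can reduce sensitivity to bias (Rosenbaum, 2004), and that outcomes preceding exposure are negative controls (Lipsitch et al., 2010). Timing identifies effects under mixed proportional hazards (Abbring & van den Berg, 2003) or randomized adoption dates (Athey & Imbens, 2022). It bounds them under restrictions on how trends evolve (Rambachan & Roth, 2023). Here we impose no such structure on the confounder. We limit only its associations with the exposure and the outcome, and answer Cornfield's question for the whole temporal pattern, with sharp leading constants.

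## 2. Notation and Definitions

Let $E\in\{1,\dots,n\}$ be the period in which exposure begins, and let $D_t$ be a binary outcome in period $t=1,\dots,n-1$. The cohort $E=n$ is unexposed throughout, so $n=2$ is the classical setting. Let $D_t(0)$ be the potential outcome without exposure. Temporality means that $D_t=D_t(0)$ whenever $t<E$.

The unmeasured confounder $U$ has any finite number $K$ of categories and satisfies $E\perp\!\!\!\perp D_t(0)\mid U$ for each $t$. It may, for example, encode the whole trajectory that several risk factors would follow without exposure. Write
$$
p(u\mid s)=\operatorname{pr}(U=u\mid E=s),\qquad \theta_t(u)=\operatorname{pr}\{D_t(0)=1\mid U=u\}.
$$
The observed and counterfactual risks are
$$
r_{st}=\operatorname{pr}(D_t=1\mid E=s),\qquad r^0_{st}=\operatorname{pr}\{D_t(0)=1\mid E=s\}=\sum_u p(u\mid s)\theta_t(u).
$$
They agree for $s>t$. Whenever ratios are used, we take the risks to be positive. We use two versions of the hypothesis of no effect, the weaker one first.

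**Assumption 1.** The average effect in each exposed cohort is zero: $r_{st}=r^0_{st}$ for all $s\le t$.

**Assumption 2.** No individual's outcomes depend on whether or when exposure begins.

Our necessary conditions hold under Assumption 1, and the models showing sharpness satisfy Assumption 2.

The confounding relative risks are those of Ding & VanderWeele (2016), maximized over cohorts and periods:
$$
\mathrm{RR}_{EU}=\max_{u,s,s'}\frac{p(u\mid s)}{p(u\mid s')},\qquad 
\mathrm{RR}_{UD}=\max_{t,u,u'}\frac{\theta_t(u)}{\theta_t(u')}.
$$
We write $\Gamma>1$ and $\Lambda>1$ for upper bounds on them, and put $\gamma=\Gamma-1$ and $\lambda=\Lambda-1$. The observed associations compare exposed with not yet exposed cohorts in the same period:
$$
\mathrm{RR}_{ED}=\min_{s\le t<s'}r_{st}/r_{s't},\qquad \mathrm{RD}_{ED}=\min_{s\le t<s'}(r_{st}-r_{s't}).
$$
The risks form an *exact step* of size $R$ if $r_{st}=Rr_{nt}$ for $s\le t$ and $r_{st}=r_{nt}$ for $s>t$.

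## 3. Cornfield Conditions for a Single Comparison

Fix $s\le t<s'$. Under Assumption 1, the inequality of Ding & VanderWeele (2016) applied to these two cohorts gives
$$
\mathrm{RR}_{ED}\le \Gamma\Lambda/(\Gamma+\Lambda-1). \tag{1}
$$
With $R=\mathrm{RR}_{ED}>1$, it implies the classical condition $\min(\Gamma,\Lambda)\ge R$ and the high threshold, or E-value,
$$
\max(\Gamma,\Lambda)\ge R+\{R(R-1)\}^{1/2}. \tag{2}
$$
For a binary confounder, the counterpart on the difference scale is $\mathrm{RD}_{ED}\le \mathrm{RD}_{EU}\mathrm{RD}_{UD}$ (Cornfield et al., 1959; Ding & VanderWeele, 2014).

One might hope to remove the bias by comparing adjacent cohorts, as in a discontinuity design, but this fails. Take a binary $U$. Let $p(u\mid s)$ be proportional to $\Gamma$ if $u$ and $s$ have the same parity and to 1 otherwise, and define $\theta_t(u)$ likewise with $\Lambda$. Then $r_{tt}/r_{t+1,t}=(\Gamma\Lambda+1)/(\Gamma+\Lambda)$ for every $t$, however large $n$ is. The gains below come from using all lags together.

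## 4. Temporal Cornfield Conditions for the Relative Risk

Define the bounding factor $\mathrm{BF}_n(\Gamma,\Lambda)$ as the supremum of $\mathrm{RR}_{ED}$ over all models satisfying Assumption 1 with $\mathrm{RR}_{EU}\le\Gamma$ and $\mathrm{RR}_{UD}\le\Lambda$. It also bounds non-null effects. Applying the definition to the table $r^0$ shows that, in any model with these strengths,
$$
\max_{s\le t} r_{st}/r^0_{st}\ \ge\ \mathrm{RR}_{ED}/\mathrm{BF}_n(\Gamma,\Lambda).
$$

For a two-by-two probability table $p=(p_{00},p_{01},p_{10},p_{11})$, with margins $a=p_{10}+p_{11}$ and $b=p_{01}+p_{11}$, let
$$
\Phi(p)=\sum_{i,j}\ell(p_{ij}),\qquad \ell(x)=-\int_0^x\log(2\sin\pi z)\,dz .
$$
Here $\ell$ is a rescaled Lobachevsky function. Define
$$
\kappa(\Gamma,\Lambda)=\sup\frac{\gamma\lambda\,\mathbb E\Phi(p)}{\mathbb E\{(1+\gamma a)(1+\lambda b)\}}, \tag{3}
$$
where the supremum is over random tables with $\mathbb E(p_{11}-ab)=0$. By Carathéodory's theorem four support points suffice, so (3) is a finite-dimensional maximization that does not involve $n$. Finally, let $h(x,y)=(x+y)\log(x+y)-x\log x-y\log y$ and
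$$
\kappa_0(\Gamma,\Lambda)=\sup_{\alpha,\beta>0}\frac{h(\lambda\alpha,\gamma\beta)}{(1+\alpha)(1+\beta)} .
$$

**Theorem 1.** *Let $n\to\infty$, and let $\Gamma=\Gamma_n$ and $\Lambda=\Lambda_n$ be bounded away from 1 with $\log(\Gamma\Lambda)=o(\log n)$. Then*
$$
\mathrm{BF}_n(\Gamma,\Lambda)=1+\{1+o(1)\}\frac{\kappa(\Gamma,\Lambda)}{\log n}. \tag{4}
$$
*The same formula holds if the supremum is restricted to models that satisfy Assumption 2 and produce an exact step. If $\max(\Gamma,\Lambda)\to\infty$, then $\kappa/\kappa_0\to1$.*

To first order, and in this range of strengths, a confounder can therefore explain away a step of size $R$ if and only if
$$
\kappa(\Gamma,\Lambda)\ge (R-1)\log n .
$$
Unlike (1), the factor (4) tends to 1 for every fixed $\Gamma$ and $\Lambda$. When $\Gamma/\Lambda\to\infty$, the proof gives $\kappa\sim\lambda\log(\gamma/\lambda)$, and $\kappa$ is symmetric in its arguments. Thus, if either confounding relative risk stays bounded, the other must grow at least like a power of $n$ to explain a fixed step.

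The analogue of the E-value is $\mathrm{EV}_n(R)=\inf\{\Gamma:\mathrm{BF}_n(\Gamma,\Gamma)\ge R\}$.

**Theorem 2.** *For every fixed $R>1$,*
$$
\mathrm{EV}_n(R)=\{2+o(1)\}(R-1)\log_2 n. \tag{5}
$$

The threshold (2) is about $2R$ for large $R$. In this sense temporality multiplies the E-value by $\log_2 n$.

Applications need a condition for finite $n$. For $1\le s\le n$ and $1\le t<n$, define
$$
W_{st}=\frac{\sin(\pi t/n)}{n[\cos\{\pi(s-1/2)/n\}-\cos(\pi t/n)]},\qquad 
L_n=\frac{1}{\{n(n-1)\}^{1/2}}\sum_{k=1}^{n-1}\frac1{\sin\{\pi k/(2n)\}} .
$$
The weight $W_{st}$ is positive for $s\le t$ and negative otherwise, and $L_n\ge(2/\pi)\log n$. Let the weights $v_t$ be proportional to $\sum_{s\le t}W_{st}$ and sum to 1. The observed and causal relative risks in period $t$ are
$$
\mathrm{RR}^{\rm obs}_t=\frac{\sum_{s\le t}W_{st}r_{st}}{\sum_{s>t}|W_{st}|r_{st}},\qquad 
\mathrm{RR}^{\rm true}_t=\frac{\sum_{s\le t}W_{st}r_{st}}{\sum_{s\le t}W_{st}r^0_{st}} .
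$$

**Proposition 1.** *For every $n\ge2$, with no assumption on the effects after exposure begins,*
$$
\Bigl|\sum_t v_t\frac{\mathrm{RR}^{\rm obs}_t}{\mathrm{RR}^{\rm true}_t}-1\Bigr|\le\frac{(\Gamma\Lambda)^{1/2}-(\Gamma+\Lambda-1)^{1/2}}{L_n}. \tag{6}
$$
*In particular, if Assumption 1 holds and $R=\sum_tv_t\mathrm{RR}^{\rm obs}_t\ge1$, then*
$$
\max(\Gamma,\Lambda)\ge 1+(R-1)L_n+\{2(R-1)L_n\}^{1/2}. \tag{7}
$$

The logarithm in these results is that of triangular truncation of matrices (Kwapień & Pełczyński, 1970). Proposition 1 adapts the standard argument through Hilbert's inequality. Srinivasan & Yehudayoff (2023), using Bennett (1977), showed that this argument is sharp for the complex discrepancy of the greater-than matrix. It is not sharp for Cornfield's problem, in which both factors are positive and the error is relative. It loses a factor $\pi/\log2$ in (5), and for fixed $\Lambda$ it gives order $\Gamma^{1/2}$ where the truth is $\log\Gamma$. Theorem 1 rests instead on a rearrangement inequality, and on a least favourable confounder that cycles through four states at a random frequency. All proofs are in the Supplementary Materials.

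## 5. Temporal Cornfield Conditions for the Risk Difference

For a categorical confounder, define
$$
\mathrm{RD}_{EU}=\max_{s,s'}\frac12\sum_u|p(u\mid s)-p(u\mid s')|,\qquad 
\mathrm{RD}_{UD}=\max_{t,u,u'}\{\theta_t(u)-\theta_t(u')\}.
$$
For binary $U$ and $n=2$ these are the usual absolute risk differences. For every $K$, any two counterfactual risks in the same period differ by at most $\mathrm{RD}_{EU}\mathrm{RD}_{UD}$.

For $A,B\in(0,1]$, let $\Delta_n(A,B,K)$ be the supremum of $\mathrm{RD}_{ED}$ over models satisfying Assumption 1 with $\mathrm{RD}_{EU}\le A$, $\mathrm{RD}_{UD}\le B$ and at most $K$ categories.

**Theorem 3.** *For all $n\ge2$ and all $K$,*
$$
\Delta_n(A,B,K)\le AB\min\Bigl(1,\frac{\log K+15}{\log n}\Bigr). \tag{8}
$$
*If $K\ge n$, then $\Delta_n(A,B,K)=AB$. If $n\to\infty$ and $\log K/\log n\to\rho\in[0,1]$, then $\Delta_n(A,B,K)\to\rho AB$.*

On this scale, temporality yields a condition on the number of categories. To explain away a fixed $\mathrm{RD}_{ED}>0$, the confounder needs at least a constant multiple of $n^{\mathrm{RD}_{ED}/(AB)}$ categories, and the exponent is sharp.

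## 6. Illustrations

**Example 1.** Consider a hypothetical exact step observed monthly, weekly or daily for a year. The values of $L_n$ are 2.15, 3.06 and 4.28. The table gives the thresholds that the larger confounding relative risk must reach.

| Observed $R$ | E-value (2) | (7), $n=12$ | (7), $n=52$ | (7), $n=365$ |
|---|---|---|---|---|
| 1.2 | 1.7 | 2.4 | 2.7 | 3.2 |
| 1.7 | 2.8 | 4.2 | 5.2 | 6.4 |
| 3.0 | 5.4 | 8.2 | 10.6 | 13.7 |

A relative risk of 1.7 that begins on the day of exposure requires stronger confounding than a relative risk of 3 in a single comparison.

**Example 2.** Suppose that $R=1.7$, $n=52$, and confounding with $\Gamma=\Lambda=3$ is thought possible. The factor (1) is 1.8, which allows no effect at all. The right-hand side of (6) is 0.25, so the weighted harmonic mean of the causal relative risks is at least $1.7/1.25=1.36$.

## 7. Discussion

Our results bear on the two questions with which Ding & VanderWeele (2014) closed. The first, following Wang & Krieger (2006), is whether a binary confounder is the worst case on the ratio scale. For temporal patterns it is not. The $n$ rows of an exact step with $R>1$ are affinely independent, and under no effect they lie in the convex hull of $K$ vectors. Hence $K\ge n$.

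The second, following Poole (2010), is whether relative risks have a special role in assessing causality. Our results give a precise sense in which ratio-scale sensitivity parameters do. Any finite bounds on that scale eventually rule out a spurious step, whatever $K$ is. With $K$ unrestricted, bounds on the difference scale gain nothing from timing. The reason is that a small $\mathrm{RD}_{EU}$ still allows $U$ to determine the exposure time exactly in a fraction of the population.

There are several limitations. The parameter $\Gamma$ refers to the time resolution used. An acute symptom that triggers exposure immediately can have a very large $\mathrm{RR}_{EU}$, and is not excluded. Our effects are those in the exposed cohorts, and we have not treated sampling variability. Sharpness refers to the table of risks. When the $D_t$ indicate the time of a single event, this table is the whole conditional law of the outcome, but repeated outcomes may carry more information. Finally, (4) and (5) are asymptotic. We have not determined $\mathrm{BF}_n$ for finite $n$, so (6) and (7) are the conditions to use with data.

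## References

Abbring, J. H. & van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. *Econometrica* **71**, 1491–1517.

Athey, S. & Imbens, G. W. (2022). Design-based analysis in difference-in-differences settings with staggered adoption. *Journal of Econometrics* **226**, 62–79.

Bennett, G. (1977). Schur multipliers. *Duke Mathematical Journal* **44**, 603–639.

Calderón, A. P. (1966). Singular integrals. *Bulletin of the American Mathematical Society* **72**, 427–465.

Cornfield, J., Haenszel, W., Hammond, E. C., et al. (1959). Smoking and lung cancer: recent evidence and a discussion of some questions. *Journal of the National Cancer Institute* **22**, 173–203.

Ding, P. & VanderWeele, T. J. (2014). Generalized Cornfield conditions for the risk difference. *Biometrika* **101**, 971–977.

Ding, P. & VanderWeele, T. J. (2016). Sensitivity analysis without assumptions. *Epidemiology* **27**, 368–377.

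Hansel, G. (1964). Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *Comptes Rendus de l'Académie des Sciences* **258**, 6037–6040.

Hill, A. B. (1965). The environment and disease: association or causation? *Proceedings of the Royal Society of Medicine* **58**, 295–300.

Kwapień, S. & Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica* **34**, 43–67.

Lee, W. C. (2011). Bounding the bias of unmeasured factors with confounding and effect-modifying potentials. *Statistics in Medicine* **30**, 1007–1017.

Lipsitch, M., Tchetgen Tchetgen, E. & Cohen, T. (2010). Negative controls: a tool for detecting confounding and bias in observational studies. *Epidemiology* **21**, 383–388.

Nisan, N. (1993). The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, vol. 1, 301–315.

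Poole, C. (2010). On the origin of risk relativism. *Epidemiology* **21**, 3–9.

Rambachan, A. & Roth, J. (2023). A more credible approach to parallel trends. *Review of Economic Studies* **90**, 2555–2591.

Rosenbaum, P. R. (2004). Design sensitivity in observational studies. *Biometrika* **91**, 153–164.

Srinivasan, S. & Yehudayoff, A. (2023). The discrepancy of greater-than. arXiv:2309.08703.

Stein, E. M. & Weiss, G. (1959). An extension of a theorem of Marcinkiewicz and some of its applications. *Journal of Mathematics and Mechanics* **8**, 263–284.

VanderWeele, T. J. & Ding, P. (2017). Sensitivity analysis in observational research: introducing the E-value. *Annals of Internal Medicine* **167**, 268–274.

Wang, L. & Krieger, A. M. (2006). Causal conclusions are most sensitive to unobserved binary covariates. *Statistics in Medicine* **25**, 2257–2271.

# Supplementary Materials

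## Appendix A

Here we reduce the ratio-scale problem to binary sequences and collect the inequalities used later.

A *system* is a collection of jointly distributed $\{0,1\}$-valued variables $X_1,\dots,X_n,Y_1,\dots,Y_{n-1}$ with $\mathbb EX_s$ the same for all $s$. Put
$$
f_s=1+\gamma X_s,\qquad g_t=1+\lambda Y_t,\qquad F=\mathbb Ef_s,\qquad M_{st}=\mathbb E(f_sg_t).
$$

**Lemma 1.** *If $\mathrm{RR}_{EU}\le\Gamma$ and $\mathrm{RR}_{UD}\le\Lambda$, then $r^0_{st}=d_tM_{st}$ for some system and some constants $d_t>0$. Conversely, given a system and $d_t>0$ with $\Lambda d_tM_{nt}\le1$, there is a model satisfying these bounds and Assumption 2 with $r_{st}=d_tM_{st}$.*

*Proof.* Let $\mu(u)=\min_sp(u\mid s)$, $\bar\mu=\sum_u\mu(u)$ and $l_t=\min_u\theta_t(u)$. Draw $u$ from $\mu/\bar\mu$. Given $u$, draw the binary variables independently so that
$$
\mathbb E(f_s\mid u)=p(u\mid s)/\mu(u)\in[1,\Gamma],\qquad \mathbb E(g_t\mid u)=\theta_t(u)/l_t\in[1,\Lambda].
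$$
Then $\mathbb Ef_s=1/\bar\mu$ and $r^0_{st}=\bar\mu l_tM_{st}$.

Conversely, let $u$ range over the values of $(X,Y)$, whose law we denote by $\mu_0$. Set $p(u\mid s)=\mu_0(u)f_s(u)/F$ and $\theta_t(u)=d_tFg_t(u)$. The latter is at most 1 because $F\le M_{nt}$. Generate the outcomes from $U$ alone. ∎

The law of $E$ in the converse is arbitrary. If $\Lambda\sum_tr_{nt}\le1$, the events $D_t=1$ can be taken to be mutually exclusive.

For finite unions of arcs $S,T$ of the circle $\mathbb R/\mathbb Z$, define
$$
Q(S,T)=\int_S\tau_T(x)\,dx,\qquad \tau_T(x)=\text{p.v.}\int_T\pi\cot\{\pi(y-x)\}\,dy .
$$
This form is antisymmetric, vanishes when either set is the whole circle, and extends bilinearly to step functions. The next proof uses the fact that the law of $\tau_T$ depends only on $|T|$ (Stein & Weiss, 1959), in the joint form given by the complex-variable argument; see Calderón (1966).

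**Lemma 2.** *Let $p$ be the table with $p_{11}=|S\cap T|$, $p_{10}=|S\setminus T|$ and $p_{01}=|T\setminus S|$. Then $Q(S,T)\le\Phi(p)$, with equality for $S=[-p_{10},p_{11})$ and $T=[0,b)$.*

*Proof.* Since $\ell(1-x)=-\ell(x)$, both sides vanish if $b\in\{0,1\}$. Otherwise let
$$
H(z)=\int_T\frac{e^{2\pi iy}+z}{e^{2\pi iy}-z}\,dy\qquad(|z|<1).
$$
Then $0<\operatorname{Re}H<1$ and $H(0)=b$, and the boundary value at $e^{2\pi ix}$ is $1_T(x)-i\tau_T(x)/\pi$. So $e^{i\pi H}$ maps the disc into the upper half-plane and has real boundary values $(1-2\cdot1_T)e^{\tau_T}$. The function
$$
\zeta=(e^{i\pi H}-e^{i\pi b})/(e^{i\pi H}-e^{-i\pi b})
$$
is bounded and analytic, vanishes at 0, and has modulus 1 almost everywhere on the boundary. All its positive powers have boundary mean zero, so its boundary values are uniformly distributed. Hence the joint law of $(1_T,\tau_T)$ under Lebesgue measure depends only on $b$.

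The supremum of $\int_S\tau_T$ over measurable $S$ with given $p_{11}$ and $p_{10}$ depends only on this joint law, so we may take $T=[0,b)$. Then $\tau_T(x)=\log|\sin\pi(b-x)/\sin\pi x|$, which increases on $(b-1,0)$ and decreases on $(0,b)$. The best $S$ is therefore $[-p_{10},p_{11})$, and
$$
\int_{-p_{10}}^{p_{11}}\tau_T=\ell(p_{10})+\ell(p_{11})+\ell(p_{01})-\ell(1-p_{00})=\Phi(p). \qquad ∎
$$

Divide the circle into $m$ equal cells $I_0,\dots,I_{m-1}$ and let $q_k=Q(I_0,I_k)$. This sequence is odd, has period $m$, and sums to zero over a period. We claim that
$$
q_k\ge\frac1{mk}-\frac4{m(m-k)}\qquad(1\le k<m). \tag{A1}
$$
Indeed, $q_k=\int_0^1\chi_k(z)\pi\cot(\pi z)\,dz$, where $\chi_k(z)=(1/m-|z-k/m|)_+$. The partial fraction expansion of the cotangent gives $\pi\cot\pi z\ge1/z-2/(1-z)$ on $(0,1)$. Jensen's inequality gives $\int\chi_k(z)z^{-1}dz\ge1/(mk)$. Also $\chi_k(z)\le(1-z)/(m-k)$ on a support of length $2/m$. These three facts prove (A1).

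Extend $h$ to three arguments by $h(x,y,z)=h(x+y,z)+h(x,y)$. The two-argument function is homogeneous of degree one, concave and nondecreasing, and it vanishes on the axes. It is therefore subadditive in each argument separately. Moreover,
$$
x\log(1+y/x)\le h(x,y)\le x\{1+\log(1+y/x)\}. \tag{A2}
$$

Write $\ell(x)=x-x\log(2\pi x)+\psi(x)$, where $\psi(x)=\int_0^x\log(\pi z/\sin\pi z)\,dz$. Then
$$
h(p_{10},p_{11},p_{01})-\Phi(p)=\psi(a+p_{01})-\psi(p_{10})-\psi(p_{11})-\psi(p_{01}).
$$
The function $\psi$ is nonnegative and convex, with $\psi(0)=0$ and $\psi'(z)\le z$ for $z\le1/2$. Hence
$$
h(p_{10},p_{11},p_{01})-a(a+b)\le\Phi(p)\le h(p_{10},p_{11},p_{01}), \tag{A3}
$$
where the left inequality requires $a+b\le1/2$.

Finally, let $(\xi_i,\eta_i)$, $0\le i<m$, be binary pairs with empirical table $p$. Place them in $m$ consecutive cells of a circle with $L$ cells, apply Lemma 2 and (A3), multiply by $L/m$, and let $L\to\infty$. This gives
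$$
\frac1m\sum_{i,j}\xi_i\eta_j\tilde q_{j-i}\le h(p_{10},p_{11},p_{01}), \tag{A4}
$$
where $\tilde q$ is odd and $\tilde q_k=\int(1-|z-k|)_+z^{-1}dz\ge1/k$ for $k\ge1$. This entropy bound plays a role like that of Hansel's (1964) lemma on covering a complete graph by bipartite graphs.

## Appendix B

Here we construct the least favourable confounder.

**Lemma 3.** *Let $p$ be a random table with $\mathbb E(p_{11}-ab)=0$ and all cells at least $p_*>0$. Put $G=\mathbb E\{(1+\gamma a)(1+\lambda b)\}$. For every $Z\ge1+\log(1+2n/p_*)$, there is a model satisfying Assumption 2, $\mathrm{RR}_{EU}\le\Gamma$ and $\mathrm{RR}_{UD}\le\Lambda$ whose risks form an exact step with*
$$
R-1=\frac{\gamma\lambda\,\mathbb E\Phi(p)}{GZ+\gamma\lambda I_-}. \tag{B1}
$$
*The denominator is positive, and the constant $I_-$ depends only on the law of $p$. If $p$ is nonrandom, then $I_-\le2ab/p_{00}$.*

*Proof.* Let $S=[-p_{10},p_{11})$ and $T=[0,b)$, and put
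$$
C(z)=\mathbb E\{|S\cap(T-z)|-ab\}.
$$
This function is Lipschitz, with period 1 and mean zero. For $|z|\le p_*$ the overlap is $p_{11}+z$, so $C(z)=z$. The improper integrals $I_\pm=\int_0^\infty C(\pm z)z^{-1}dz$ therefore converge. Folding the line onto the circle with $\pi\cot\pi z=\lim_J\sum_{|j|\le J}(z+j)^{-1}$, and using the equality case of Lemma 2, gives
$$
I_+-I_-=\mathbb EQ(S,T)=\mathbb E\Phi(p).
$$

Let $\nu_0=p_*/n$. For $\nu\in[\nu_0,\nu_0+2]$ define
$$
w(\nu)=\sum_{j\ge0}\Bigl(\frac1{\nu+2j}-\frac1{\nu_0+2j+2}\Bigr).
$$
The series converges uniformly, and $0\le w(\nu)\le1/\nu$. Let $\mu$ consist of a unit atom at $\nu_0$ and the density $w+w_0$ on this interval, where the constant $w_0\ge0$ makes the total mass equal to $Z$.

Take $k=t-s+1/2$. Since $2k$ is a nonzero integer, $\nu\mapsto C(\nu k)$ has period 2 and mean zero. Thus all constants in the density contribute nothing, and
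$$
\int_{\nu_0}^{\nu_0+2}C(\nu k)\{w(\nu)+w_0\}\,d\nu=\int_{\nu_0}^\infty C(\nu k)\frac{d\nu}{\nu}.
$$
Since $|\nu_0k|\le p_*$, the atom contributes $\nu_0k=\int_0^{\nu_0}C(\nu k)\nu^{-1}d\nu$. Hence $\int C(\nu k)\,d\mu(\nu)$ equals $I_+$ for every $s\le t$, and $I_-$ for every $s>t$.

Now draw independently the table $p$, a frequency $\nu$ from $\mu/Z$, and a uniform phase $\omega$ on the circle. Set
$$
X_s=1\{\omega+\nu(s-1/2)\in S\},\qquad Y_t=1\{\omega+\nu t\in T\}.
$$
This is a system with $M_{st}=G+\gamma\lambda I_+/Z$ for $s\le t$, and $M_{st}=G+\gamma\lambda I_-/Z\ge1$ for $s>t$. Lemma 1 gives (B1).

If $p$ is nonrandom, then $p_{11}=ab$, and $C(-z)=(p_{11}-z)_+-p_{11}\le0$ on $[0,p_{00}]$. The integral of $C$ over any interval is at most $\int_0^1|C|\le2ab$ in absolute value. Integration by parts on $[p_{00},\infty)$ gives $I_-\le2ab/p_{00}$. ∎

## Appendix C

Here we prove Theorems 1 and 2.

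*Proof of Theorem 1.* Both versions of $\mathrm{BF}_n$ are nondecreasing in $\Gamma$ and $\Lambda$, and $\kappa$ is positive and continuous. By passing to subsequences, it suffices to treat two cases: $\Gamma$ and $\Lambda$ fixed, and $\max(\Gamma,\Lambda)\to\infty$.

**Step 1: reduction to stationary sequences.** Consider any sequence of models satisfying Assumption 1 and the bounds $\Gamma,\Lambda$, with $R=\mathrm{RR}_{ED}>1$. Note that $R\le\Gamma$. Take the system of Lemma 1 and put $c_t=\max_{s>t}M_{st}$, so that $M_{st}\ge Rc_t$ for $s\le t$. Set $Y_n=0$ and $c_n=1$, and let $\bar c$ be the mean of $c_1,\dots,c_n$.

Let $t_0$ be an independent uniform index. With indices modulo $n$, the pairs $(\xi_i,\eta_i)=(X_{t_0+i+1},Y_{t_0+i})$ form a stationary sequence, and
$$
M(k):=\mathbb E\{(1+\gamma\xi_0)(1+\lambda\eta_k)\}=\frac1n\sum_{t=1}^nM_{t+1-k,t}.
$$

Fix $\epsilon\in(0,1/2)$ and let $N=\lfloor n^{1-\epsilon}\rfloor$. For $-N<k\le N$, at most $N$ terms of this sum involve wrapping or the added period. All $M_{st}$ and $Rc_t$ lie in $[1,\Gamma\Lambda]$. With $c=\bar c+N\Gamma\Lambda/n$ and $R'=(R\bar c-N\Gamma\Lambda/n)/c$, we obtain
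$$
M(k)\ge R'c\quad(1\le k\le N),\qquad M(k)\le c\quad(-N<k\le0). \tag{C1}
$$
Here $c\ge1$ and $0\le R-R'\le n^{-\epsilon+o(1)}$. It is therefore enough to bound $R'$, and we may assume $R'>1$. Let $\mathcal M$ be the set of powers of two in $[n^{1-2\epsilon},N/2]$, so that $|\mathcal M|\sim\epsilon\log_2n$.

**Step 2: upper bound for fixed strengths.** Put $e_k=|M(k)-c|$. By (C1),
$$
\sum_{-N<k\le N}\frac{e_k}{|k-1/2|}=\sum_{-N<k\le N}\frac{M(k)}{k-1/2}=O(1).
$$
The last bound follows from stationarity, Parseval's identity and the Cauchy–Schwarz inequality, because the sums $\sum_{k=1}^N\sin\{(k-1/2)x\}/(k-1/2)$ are bounded uniformly in $N$ and $x$.

Let $\delta_m=m^{-1}\sum_{-m<k\le m}e_k$. Summing a geometric series shows that $\sum_{m\in\mathcal M}\delta_m$ is at most twice the preceding sum. So we can choose $m\in\mathcal M$ with $\delta_m\to0$.

For $\sigma\in\{0,1\}$, let $p^\sigma$ be the empirical table of $(\xi_i,\eta_{i+\sigma})$, $0\le i<m$. Since the $q_k$ sum to zero, Lemma 2 gives
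$$
\gamma\lambda\Phi(p^\sigma)\ge\sum_{i,j}(1+\gamma\xi_i)(1+\lambda\eta_{j+\sigma})q_{j-i}.
$$
By (A1), $(m-k)q_k\ge1/k-5/m$. Taking expectations and using (C1),
$$
\gamma\lambda\,\mathbb E\Phi(p^\sigma)\ge\sum_{k=1}^{m-1}(m-k)q_k(e_{\sigma+k}+e_{\sigma-k})\ge(R'-1)c\log m-5\delta_m. \tag{C2}
$$
The margins of $p^\sigma$ satisfy
$$
G_\sigma:=\mathbb E\{(1+\gamma a)(1+\lambda b)\}=m^{-2}\sum_{|k|<m}(m-|k|)M(k+\sigma),
$$
so $|G_\sigma-c|\le\delta_m$. Also $\gamma\lambda\,\mathbb E(p^\sigma_{11}-ab)=M(\sigma)-G_\sigma$. By (C1), this is at most $\delta_m$ for $\sigma=0$ and at least $-\delta_m$ for $\sigma=1$.

Some mixture of the two laws therefore has $\gamma\lambda|\mathbb E(p_{11}-ab)|\le\delta_m$. It still satisfies (C2) and $|G-c|\le\delta_m$. Laws on the simplex are weakly compact, $\Phi$ is continuous, and every limit of these mixtures is admissible in (3). Hence
$$
\limsup\,(R'-1)\log m\le\kappa.
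$$
Since $\log m\ge(1-2\epsilon)\log n$ and $\epsilon$ is arbitrary, the upper bound follows.

**Step 3: lower bound for fixed strengths.** Take a nearly optimal law in (3). Modify each table by flipping its two binary coordinates independently with a small probability $\epsilon'$. This multiplies $p_{11}-ab$ by $(1-2\epsilon')^2$, makes every cell at least $\epsilon'^2$, and changes the ratio in (3) arbitrarily little. Lemma 3 with $Z=\log n+O(1)$ now gives the lower bound.

**Step 4: preliminaries for growing strengths.** Both $\kappa$ and $\kappa_0$ are symmetric. Also, (C1) is preserved if we exchange $\gamma$ with $\lambda$ and replace $(\xi_i,\eta_i)$ by $(\eta_{-i},\xi_{-i})$. The lower bound that Lemma 3 gives for a nonrandom table is symmetric too. We may thus assume $\Gamma\ge\Lambda$ and $\Gamma\to\infty$.

Put $V(\alpha,\beta)=h(\lambda\alpha,\gamma\beta)$ and $\kappa_1=\lambda\log(1+\gamma/\lambda)$. By (A2), $\kappa_0\ge V(1,1)/4\ge\kappa_1/4$. Since $\kappa_1\to\infty$ and $\kappa_1\ge\lambda\log2$, we have $1+\log\Lambda=o(\kappa_0)$.

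For any table, $h(p_{10},p_{11},p_{01})\le h(a,b)+h(a,p_{11})$. Suppose a random table has $\gamma\,\mathbb Ea\le c_*$ and $\gamma\lambda\,\mathbb Ep_{11}\le c_*$. Then Jensen's inequality and (A2) give
$$
\gamma\lambda\,\mathbb Eh(p_{10},p_{11},p_{01})\le\mathbb EV(\gamma a,\lambda b)+c_*(1+\log\Lambda). \tag{C3}
$$
For a law admissible in (3) we can take $c_*=G$. With (A3), this shows that
$$
\kappa\le\kappa_0+1+\log\Lambda=\{1+o(1)\}\kappa_0. \tag{C4}
$$

**Step 5: upper bound for growing strengths.** Define
$$
\alpha_m=\frac\gamma m\sum_{i=0}^{m-1}\xi_i,\qquad \alpha_m'=\frac\gamma m\sum_{i=m}^{2m-1}\xi_i,\qquad \beta_m=\frac\lambda m\sum_{i=0}^{m-1}\eta_i .
$$
Since $M(0)\le c$, each of $\mathbb E\alpha_m$, $\mathbb E\beta_m$ and $\gamma\lambda\,\mathbb E(\xi_0\eta_0)$ is at most $c$. For $m\in\mathcal M$, (C1), (A4) and (C3) give
$$
\begin{aligned}
(R'-1)c(\log m-1)&\le\sum_{k=1}^{m-1}\Bigl(1-\frac km\Bigr)\tilde q_k\{M(k)-M(-k)\}\\
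&\le\mathbb EV(\alpha_m,\beta_m)+o(c\kappa_0).
\end{aligned}\tag{C5}
$$

We next choose $m$ so that $\alpha_m$ can be replaced by $\alpha'_m$. For $\phi(x)=x\log x$, we have $\phi''\ge1/\max(x,y)$ between $x$ and $y$, and hence
$$
\{\phi(x)+\phi(y)\}/2-\phi\{(x+y)/2\}\ge(x^{1/2}-y^{1/2})^2/8 .
$$
Now $\alpha_{2m}=(\alpha_m+\alpha'_m)/2$, and $\alpha'_m$ has the same law as $\alpha_m$. Telescoping over powers of two, with $\mathbb E\phi(\alpha_1)\le c\log\Gamma$ and $\phi\ge-1$, gives
$$
\sum_{m\in\mathcal M}\mathbb E\bigl(\sqrt{\alpha_m}-\sqrt{\alpha_m'}\bigr)^2\le8(c\log\Gamma+1).
$$
Since $\log\Gamma=o(|\mathcal M|)$, some term is $o(c)$. For that $m$, the Cauchy–Schwarz inequality gives $\mathbb E|\alpha_m-\alpha'_m|\le\varepsilon_nc$ with $0<\varepsilon_n\to0$.

All lags between the variables in $\alpha'_m$ and those in $\beta_m$ lie in $(-N,0)$. By (C1), $\mathbb E\{(1+\alpha'_m)(1+\beta_m)\}\le c$, and so $\mathbb EV(\alpha'_m,\beta_m)\le c\kappa_0$. Subadditivity and Jensen's inequality yield
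$$
\mathbb EV(\alpha_m,\beta_m)\le\mathbb EV(\alpha'_m,\beta_m)+\mathbb EV(|\alpha_m-\alpha'_m|,\beta_m)\le c\kappa_0+cV(\varepsilon_n,1).
$$
By (A2),
$$
V(\varepsilon_n,1)\le\varepsilon_n[\lambda\{1+\log(1/\varepsilon_n)\}+\kappa_1]=o(\kappa_0).
$$
Thus (C5) gives $(R'-1)(1-2\epsilon)\log n\le\{1+o(1)\}\kappa_0$, and $\epsilon$ is arbitrary.

**Step 6: lower bound for growing strengths.** Pass to a subsequence along which $\gamma/\lambda$ converges in $[1,\infty]$. For each $\epsilon>0$, we claim that there are fixed $\alpha,\beta>0$ such that eventually
$$
\frac{V(\alpha,\beta)}{(1+\alpha)(1+\beta)}\ge(1-\epsilon)\kappa_0,\qquad \frac\alpha\gamma+\frac\beta\lambda\le\frac12 .
$$
If the limit is a finite number $x$, then $\lambda\to\infty$. By monotonicity and homogeneity, $V(\alpha,\beta)/\{\lambda h(\alpha,x\beta)\}\to1$ uniformly, so a near maximizer of the limiting problem will do.

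If the limit is infinite, (A2) gives $V(\alpha,\beta)\sim\alpha\lambda\log(\gamma/\lambda)$ for fixed $\alpha$ and $\beta$. Also $\kappa_0\le V(1,1)$, because $V(\alpha,\beta)\le\max(\alpha,\beta)V(1,1)$. So we may take $\alpha$ large and $\beta$ small, and $\kappa_0\sim\lambda\log(\gamma/\lambda)$. This proves the claim.

Take the nonrandom table with $a=\alpha/\gamma$, $b=\beta/\lambda$ and $p_{11}=ab$. Then $h(p_{10},p_{11},p_{01})\ge h\{a,(1-a)b\}\ge(1-a)h(a,b)$, so (A3) gives
$$
\gamma\lambda\Phi(p)\ge(1-a)V(\alpha,\beta)-\alpha(\alpha+\beta)=\{1-o(1)\}V(\alpha,\beta).
$$
This table is admissible in (3), with $G=(1+\alpha)(1+\beta)$. Together with (C4), this proves $\kappa\sim\kappa_0$.

In Lemma 3 we may take $p_*=ab$, so that $Z\sim\log n$ and $\gamma\lambda I_-\le4\alpha\beta$. Then (B1) gives an exact step with $R-1\ge\{1-\epsilon-o(1)\}\kappa_0/\log n$. ∎

*Proof of Theorem 2.* We use the standard entropy inequality $h(x,y)\le2(\log2)(xy)^{1/2}$. To check it, note that for $y\ge1$ the derivative of $y^{-1/2}h(1,y)$ has the sign of $y\log(1+1/y)-\log(1+y)$. This expression vanishes at $y=1$ and has derivative $\log(1+1/y)-2/(1+y)\le0$.

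Since $(1+\alpha)(1+\beta)\ge4(\alpha\beta)^{1/2}$, we obtain $\kappa_0(\Gamma,\Gamma)=\gamma(\log2)/2$, attained at $\alpha=\beta=1$. For fixed $x>0$ and $\Gamma=x\log_2n$, Theorem 1 then gives $\mathrm{BF}_n(\Gamma,\Gamma)\to1+x/2$. Monotonicity in $\Gamma$ gives (5). ∎

## Appendix D

Here we prove the condition for finite $n$.

*Proof of Proposition 1.* Summing the trigonometric series gives
$$
\frac2n\sum_{k=1}^{n-1}\cos\frac{\pi k(s-1/2)}n\sin\frac{\pi kt}n=\frac1{2n}\Bigl\{\cot\frac{\pi(t+s-1/2)}{2n}+\cot\frac{\pi(t-s+1/2)}{2n}\Bigr\}=W_{st}.
$$
By orthogonality of the discrete cosine and sine bases, the columns of $W$ are orthonormal and each sums to zero. The same expansion gives
$$
w_t:=\sum_{s\le t}W_{st}=\frac1n\sum_{k=1}^{n-1}\frac{\sin^2(\pi kt/n)}{\sin\{\pi k/(2n)\}},\qquad \sum_tw_t=\tfrac12\{n(n-1)\}^{1/2}L_n .
$$

Take the system of Lemma 1. Let $M_t^+$ and $M_t^-$ be the averages of $M_{st}$ over $s\le t$ and $s>t$, with weights $|W_{st}|/w_t$. Then $\mathrm{RR}^{\rm obs}_t/\mathrm{RR}^{\rm true}_t=M^+_t/M^-_t$, and
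$$
\sum_tw_t\Bigl(\frac{M_t^+}{M_t^-}-1\Bigr)=\mathbb E\sum_{s,t}(f_s-F)W_{st}\frac{g_t-\mathbb Eg_t}{M_t^-}.
$$
Put $x=F-1$ and $y_t=\mathbb Eg_t-1$. Then $\operatorname{var}f_s=x(\gamma-x)$, $\operatorname{var}g_t=y_t(\lambda-y_t)$ and $M_t^-\ge1+x+y_t$. By the Cauchy–Schwarz inequality, (6) follows once we show that
$$
4x(\gamma-x)y(\lambda-y)\le d^2(1+x+y)^2,\qquad d=(\Gamma\Lambda)^{1/2}-(\Gamma+\Lambda-1)^{1/2}, \tag{D1}
$$
for $0\le x\le\gamma$ and $0\le y\le\lambda$.

From $\gamma(1+x+y)=(\Gamma+y)x+(1+y)(\gamma-x)$ we obtain
$$
4x(\gamma-x)(1+y)(\Gamma+y)\le\gamma^2(1+x+y)^2 .
$$
The quadratic $d^2(1+y)(\Gamma+y)-\gamma^2y(\lambda-y)$ in $y$ has positive leading coefficient and discriminant
$$
\gamma^2\{d^4-2d^2(\Gamma\Lambda+\Gamma+\Lambda-1)+\gamma^2\lambda^2\}=0,
$$
so it is nonnegative. These two facts give (D1).

For (7), replace both bounds by their maximum $z$ and solve $z-(2z-1)^{1/2}\ge(R-1)L_n$. ∎

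## Appendix E

Here we prove the conditions for the risk difference.

*Proof of Theorem 3.* Let $\delta=\mathrm{RD}_{ED}>0$ and $c_t=\max_{s>t}r_{st}$. Any two risks in the same period differ by at most $AB$, so $\delta\le AB$ and $|r_{st}-c_t|\le AB$.

Use a circle with $m=n$ cells, and put $\Sigma=\sum_{s,t}q_{t-s}r_{st}$. The $q_k$ are odd and sum to zero, so (A1) gives
$$
\Sigma=\sum_{s\ne t}q_{|t-s|}|r_{st}-c_t|\ge\delta\sum_{k=1}^{n-1}\frac{n-1-k}{nk}-8AB\ge\delta\log n-10AB. \tag{E1}
$$

For an upper bound, consider a table with $0<a<1$, and put $\tilde a=\min(a,1-a)$ and $v=a(1-a)$. By the symmetry of $\Phi$, (A3) and (A2),
$$
\Phi(p)\le h(\tilde a,1-\tilde a)+\tilde a\log2\le\tilde a\log(2e/\tilde a).
$$
Using $v\le\tilde a\le v(1+2\tilde a)$ and then $\log x\le x-1$, we obtain
$$
\Phi(p)\le v\{\log(1/v)+5\}\le v(\log K+4)+1/K. \tag{E2}
$$

Let $S_{uz}$ be the union of the cells $s$ with $p(u\mid s)>z$, and let $a_{uz}=|S_{uz}|$. Let $g_u$ be the step function equal to $\{\theta_t(u)-\min_{u'}\theta_t(u')\}/B$ on cell $t<n$, and zero on cell $n$. Then
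$$
\Sigma=B\sum_u\int_0^1Q(S_{uz},g_u)\,dz .
$$
The function $g_u$ is an average of indicators, so Lemma 2 and (E2) bound the integrand with $a=a_{uz}$. The integrand vanishes unless $0<a_{uz}<1$, which for each $u$ confines $z$ to an interval of length at most $A$. Moreover,
$$
\sum_u\int_0^1a_{uz}(1-a_{uz})\,dz=\frac1{2n^2}\sum_{s,s',u}|p(u\mid s)-p(u\mid s')|\le A .
$$
Hence $\Sigma\le AB(\log K+5)$. With (E1), this proves (8).

For $K\ge n$, take $u\in\{1,\dots,n\}$, $p(u\mid s)=A\,1(u=s)+(1-A)/n$ and $\theta_t(u)=B\,1(u\le t)$. Then $\mathrm{RD}_{ED}=AB$.

It remains to prove the lower bound when $\log K/\log n\to\rho>0$. We use fingerprints of prefixes, as in communication protocols for comparing two integers (Nisan, 1993). Fix positive integers $I$ and $J$ with $I/J<\rho$, and write $0,\dots,n-1$ with $J$ digits in base $\lceil n^{1/J}\rceil$.

Given $E=s$, let $U$ equal a null category with probability $1-A$. Otherwise choose uniformly a set of $I$ digit positions and, independently, one of the first $\lceil\log^2n\rceil$ primes. Let $U$ record these choices. For each chosen position $j$, let it also record the $j$th digit of $s-1$, and the residue modulo the prime of the number formed by the first $j-1$ digits. There are at most $n^{I/J+o(1)}$ categories, which is eventually less than $K$, and $\mathrm{RD}_{EU}\le A$.

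Set $\theta_t(u)=B$ if, at some recorded position, the residue agrees with the corresponding residue for $t$ and the recorded digit is smaller than that of $t$. Otherwise set $\theta_t(u)=0$.

If $s\le t$, the first position at which $s-1$ and $t$ differ is chosen with probability $I/J$. Hence $r_{st}\ge ABI/J$.

If $s>t$, then $\theta_t(U)=B$ requires two different prefixes to have the same residue. Their difference has at most $\log_2n$ prime factors, so $r_{st}\le ABI\log_2n/\log^2n\to0$.

Thus $\liminf\Delta_n(A,B,K)\ge ABI/J$. Letting $I/J$ increase to $\rho$ completes the proof. ∎
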